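\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}

\title{A $(1.463\ldots,\,3)$-Approximation for\\ Individually Fair Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In individually fair facility location, every client of a metric facility location instance has its own service radius. Dabas, Khuller, and Maiti recently showed how to serve every client within three times its radius at $1.725$ times the cost of the best solution that respects all radii. They proved that the factor three is necessary unless $\mathrm{P}=\mathrm{NP}$, and they asked for the best cost factor that can accompany it.

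We answer this question. Let $\alpha=1.463\ldots$ be the root of $\alpha=1+2e^{-\alpha}$. We give a deterministic polynomial-time algorithm with cost factor $\alpha$ and radius factor three, for arbitrary radii and opening costs. Unless $\mathrm{P}=\mathrm{NP}$, no such algorithm has a constant cost factor below $\alpha$, even when there are no radii. Both lower bounds are therefore met by one algorithm. The algorithm rounds a linear program in two rounds. The first round secures the radii. The second gives each facility a further fractional opening that depends on its distance to the facilities already open, and rounds these openings iteratively.
\end{abstract}

\section{Introduction}

The metric facility location problem (FL) asks for a set of facilities that minimizes the sum of the opening costs and of the distances from the clients to their nearest open facilities. Guha and Khuller~\cite{GK99} identified the constant
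\[
 \alpha=1.46305\ldots,\qquad\text{the solution of }\ \alpha=1+2e^{-\alpha},
\]
as a lower bound on its approximability. A long line of algorithms led from the first constant factor~\cite{STA97} to $1.488$~\cite{Li13}. The gap was closed in 2026. A rounding for $k$-median due to OpenAI~\cite{OpenAI26} implies the factor $\alpha+\varepsilon$, as observed in~\cite{BGH26b}, and Hajiaghayi, Mahdian, and Mirrokni~\cite{HMM26} attain $\alpha$ itself.

A small total cost promises little to any single client. Individual fairness, in the sense of Jung, Kannan, and Lutz~\cite{JKL20}, gives each client a radius within which it should find an open facility. Dabas, Khuller, and Maiti~\cite{DKM26} showed that FL with such radii is as hard to approximate as Set Cover unless the radii may be stretched by a factor of three. At stretch three they obtained the cost factor $1.725$, and they left the optimal factor open.

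The new algorithms for FL do not answer their question. Those algorithms reduce the fractional opening of a facility even when the facility just opened lies beyond its nearest unit of fractional mass. This feature is central to their cost analysis, and it raises their radius bound from three to five. We show that no tradeoff between the two factors is necessary.

\subsection{Problem definition and our results}

An instance consists of a set $F$ of $m$ facilities, a set $C$ of $n\ge1$ clients, a metric $d$ on $F\cup C$, opening costs $f_i\ge0$, and radii $R_j\ge0$. All data are rational. For nonempty $S\subseteq F$ we write $d(j,S)=\min_{i\in S}d(i,j)$ and
\[
 \cost(S)=\sum_{i\in S}f_i+\sum_{j\in C}d(j,S).
\]

\begin{definition}[Individually fair facility location]
A set $S$ is \emph{fair} if $d(j,S)\le R_j$ for all $j\in C$. We assume that a fair set exists, and $\OPT$ is the least cost of one. A \emph{$(\rho,\beta)$-approximation} returns a set $S$ with $\cost(S)\le\rho\OPT$ and $d(j,S)\le\beta R_j$ for all $j\in C$.
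\end{definition}

\begin{theorem}\label{thm:main}
Individually fair facility location with arbitrary radii has a deterministic polynomial-time $(\alpha,3)$-approximation. The cost bound holds against the linear relaxation~\eqref{eq:lp}.
\end{theorem}

With the two known lower bounds, this determines which pairs of factors are achievable.

\begin{corollary}\label{cor:tradeoff}
Suppose $\mathrm{P}\ne\mathrm{NP}$, and let $\rho,\beta\ge1$ be constants. A deterministic polynomial-time $(\rho,\beta)$-approximation exists if and only if $\rho\ge\alpha$ and $\beta\ge3$.
\end{corollary}

Theorem~\ref{thm:main} comes from derandomizing a rounding whose guarantees hold for each facility and each client separately.

\begin{theorem}\label{thm:rounding}
For every feasible solution $(x,y)$ of~\eqref{eq:lp} there is a random set $S\subseteq F$ such that, for all $i\in F$ and $j\in C$,
\[
 \Pr(i\in S)\le\alpha y_i,\qquad
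 \E[d(j,S)]\le\alpha\sum_{k\in F}d(k,j)x_{kj},
\]
and $d(j,S)\le3R_j$ in every outcome.
\end{theorem}

The rounding splits the opening budget $\alpha y_i$ into $y_i$ and $\kappa y_i$, where $\kappa=\alpha-1$. The first part pays for an ordinary clustered rounding. This already serves every client within $3R_j$, so the rest of the algorithm can ignore the radii.

The main new step is the way the second part is spent. Facility $i$ receives a residual opening $g_iy_i$, where $g_i\in[0,1]$ increases with the distance from $i$ to the open facilities and is calibrated to have mean $\kappa$. When the first round serves a client well, the facilities that serve it fractionally are close to an open facility, which limits their $g_i$. Since the mean of $g_i$ is fixed, whatever is not spent in those outcomes is spent in the outcomes where the client is served badly. For one particular choice of $g_i$, this transfer pays for the longer distances in the bad outcomes. The residual openings are then rounded by a variant of the iterative method of~\cite{BGH26a,OpenAI26,HMM26}.

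\subsection{Related work and comparison}

All pairs below are in the order (cost, radius). The best guarantee we know to have been stated at radius three is the $(1.725,3)$ of~\cite{DKM26}, which adapts the rounding of Byrka, Srinivasan, and Swamy~\cite{BSS10}. Two further points of comparison arise from running recent FL algorithms on the relaxation~\eqref{eq:lp}. The rounding of Byrka et al.~\cite{BGH26a} closes a facility only when another opens within its nearest unit of mass, so it keeps the radius factor three. Its opening and connection factors are $1$ and $2$, and standard scaling~\cite{BA10} balances them at about $1.567$. The algorithm of~\cite{HMM26} gives $(\alpha,5)$, by the proof of their Lemma~3.1. Theorem~\ref{thm:main} improves on all three.

We use several earlier ideas. The relaxation is that of~\cite{DKM26}. Our first round is the clustered rounding of Chudak and Shmoys~\cite{CS03}, with clients ordered by maximum distance as in~\cite{BSS10,DKM26}. Our second round belongs to the framework of~\cite{BGH26a}. Reducing openings by an amount that tapers with distance, the function $A$, and the form of the potential $\Phi$ come from~\cite{OpenAI26}. We follow the presentation in~\cite{HMM26}, and the bookkeeping in our Lemma~\ref{lem:drift} is that of their Lemma~3.3. Those papers vary the taper over time and rely on a comparison theorem of~\cite{OpenAI26}. We need a tight bound only for clients whose residual mass is at most $\kappa$. A fixed taper and a second potential then suffice, so our proof does not use that theorem.

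\textbf{Individual fairness in clustering.}
For $k$-median with client radii, constant-factor bicriteria algorithms were given by Mahabadi and Vakilian~\cite{MV20} and, with radius factor three, by Vakilian and Yal\c{c}{\i}ner~\cite{VY22}. See~\cite{DKM26} for a fuller survey.

\subsection{Organization}

Section~\ref{sec:hardness} recalls the lower bounds. Section~\ref{sec:rounding} describes the rounding and proves Theorem~\ref{thm:rounding}. Appendix~\ref{sec:derand} removes the randomness and the real arithmetic, which proves Theorem~\ref{thm:main}.

\section{Known hardness results}\label{sec:hardness}

Unless $\mathrm{P}=\mathrm{NP}$, the following hold for deterministic polynomial-time algorithms.
\begin{enumerate}
\item Metric FL has no $\rho$-approximation for any constant $\rho<\alpha$. This is due to Guha and Khuller~\cite{GK99}; for the version under $\mathrm{P}\ne\mathrm{NP}$, see~\cite[Theorems~4.12--4.13]{Vygen05}.
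\item For every fixed $1\le\beta<3$, individually fair facility location has no $(o(\log n),\beta)$-approximation~\cite{DKM26}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
If every radius equals the diameter of the metric, then every nonempty set is fair. The first statement therefore excludes $\rho<\alpha$, whatever the value of $\beta$. The second excludes $\beta<3$. Theorem~\ref{thm:main} covers the remaining pairs.
\end{proof}

\section{Facility location with arbitrary radii}\label{sec:rounding}

Among facilities at the same location we keep only a cheapest one, so distinct facilities are at positive distance. (In a given fractional solution, co-located facilities are merged, and an opening of the merged facility is passed to one of them with probability proportional to $y_i$.) We write $t_+=\max\{t,0\}$ and fix
\begin{equation}\label{eq:constants}
 \kappa=\alpha-1=0.46305\ldots,\qquad
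 \sigma=\frac{2(1-\kappa)}{(e-1)\kappa}-\kappa=0.8866\ldots
\end{equation}
The definition of $\alpha$ says that $e^{-\kappa}=e\kappa/2$.

\subsection{The restricted LP and the first round}

The relaxation of~\cite{DKM26} is
\begin{equation}\label{eq:lp}
\begin{aligned}
 \LP=\min\quad&\sum_{i\in F}f_iy_i+\sum_{i\in F,\,j\in C}d(i,j)x_{ij}\\
 \text{subject to}\quad&\sum_{i\in F}x_{ij}=1&&(j\in C),\\
 &0\le x_{ij}\le y_i\le1&&(i\in F,\ j\in C),\\
 &x_{ij}=0&&(d(i,j)>R_j).
\end{aligned}
\end{equation}
Clearly $\LP\le\OPT$. Fix a feasible solution $(x,y)$ and put
\[
 C_j=\sum_id(i,j)x_{ij},\qquad F_j=\{i:x_{ij}>0\},\qquad
 \hat R_j=\max_{i\in F_j}d(i,j)\le R_j.
\]
Scan the clients in nondecreasing order of $\hat R_j$. Make $j$ a \emph{representative} if $F_j$ is disjoint from $F_s$ for every earlier representative $s$. The first round consists of the following independent choices, of which there are at most $2m$.
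\begin{enumerate}
\item Each representative $s$ selects exactly one facility, taking $i$ with probability $x_{is}$.
\item Each facility $i$ selects itself with probability $y_i-\sum_sx_{is}$. The sum is over the representatives and has at most one nonzero term.
\end{enumerate}
Let $S_1$ be the set of selected facilities.

\begin{lemma}\label{lem:first}
In every outcome, $d(j,S_1)\le3\hat R_j$ for all $j\in C$. Moreover, $\Pr(i\in S_1)\le y_i$ for all $i\in F$, and $\Pr(S_1\cap I=\varnothing)\le\exp(-\sum_{i\in I}y_i)$ for all $I\subseteq F$.
\end{lemma}
\begin{proof}
Some representative $s$ has $F_s\cap F_j\ne\varnothing$ and $\hat R_s\le\hat R_j$. The facility it selects is within $\hat R_j+2\hat R_s$ of $j$. Let $p_B$ be the probability that choice $B$ selects a member of $I$. Then $\sum_Bp_B=\sum_{i\in I}y_i$, and the other two claims follow from the union bound and from $\prod_B(1-p_B)\le\exp(-\sum_Bp_B)$.
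\end{proof}

\subsection{Residual openings and the second round}

For each facility $i$, let $\delta_i=d(i,S_1)$. If $\Pr(\delta_i>0)>\kappa$, define
\[
 g_i=\min\bigl\{1,\ (\delta_i/\lambda_i-\sigma)_+\bigr\},
\]
where the number $\lambda_i>0$ is chosen in advance so that $\E[g_i]=\kappa$. Such a number exists, because $\E[g_i]$ moves continuously from $\Pr(\delta_i>0)$ to $0$ as $\lambda_i$ grows. If $\Pr(\delta_i>0)\le\kappa$, put $\lambda_i=0$ and $g_i=\one_{\{\delta_i>0\}}$. In both cases,
\begin{equation}\label{eq:g}
 \E[g_i]\le\kappa
 \qquad\text{and}\qquad
 (1-g_i)\delta_i\le\lambda_i(1-g_i)(\sigma+g_i).
\end{equation}

The second round starts with $S=S_1$ and $z_i=g_iy_i$. A facility is \emph{live} while $z_i>0$.
\begin{enumerate}
\item While $\sum_hz_h\ge1$, do the following. For every live $i$, choose $r_i>0$ such that the numbers
\begin{equation}\label{eq:q}
 q_{hi}=\min\bigl\{1,\ 2\,(1-d(h,i)/r_i)_+\bigr\}
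 \qquad\text{satisfy}\qquad\sum_hz_hq_{hi}=1.
\end{equation}
Draw a facility $h$ with probability proportional to $z_h$, add it to $S$, and multiply $z_i$ by $1-q_{hi}$ for every live $i$.
\item Add at most one more facility to $S$, taking $i$ with probability $z_i$.
\end{enumerate}
The radius $r_i$ exists, because the sum in~\eqref{eq:q} moves continuously from $z_i\le1$ to $\sum_hz_h\ge1$. Since $q_{hh}=1$, there are at most $m$ iterations. The definition of $q_{hi}$ gives
\begin{equation}\label{eq:taper}
 d(h,i)\le(1-q_{hi}/2)\,r_i\ \text{ if }q_{hi}>0,
 \qquad
 d(h,i)\ge(1-q_{hi}/2)\,r_i\ \text{ if }q_{hi}<1.
\end{equation}

\begin{lemma}\label{lem:opening}
The final set satisfies $\Pr(i\in S)\le\alpha y_i$ for all $i$, and $d(j,S)\le3R_j$ for all $j$.
\end{lemma}
\begin{proof}
By~\eqref{eq:q}, the expected decrease of $z_i$ in an iteration is $z_i/\sum_hz_h$. This is also the probability that $i$ is drawn. Given $S_1$, the second round therefore selects $i$ with probability $g_iy_i$. Both claims now follow from~\eqref{eq:g} and Lemma~\ref{lem:first}.
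\end{proof}

\subsection{Connection cost of the second round}

The function
\[
 A(v)=3-2\int_0^1e^{-tv}\,dt
\]
of~\cite{OpenAI26,HMM26} is increasing and concave, with $A(0)=A'(0)=1$. It satisfies
\begin{equation}\label{eq:A}
 vA(v)=3v-2+2e^{-v},\qquad A(v)+vA'(v)=3-2e^{-v}.
\end{equation}
We need the values
\[
 A(\kappa)=1.39914\ldots,\qquad p_0=A'(\kappa)=0.73887\ldots,\qquad
 a_0=A(\kappa)-1-\kappa p_0=0.0570\ldots
\]
For $v\in[0,\kappa]$, let $a(v)=A(v)$ and $p(v)=A'(v)$. For $v\in[\kappa,1]$, let
\[
 a(v)=A(\kappa)+p_0(v-\kappa)+\tfrac15(v-\kappa)^2,\qquad p(v)=p_0.
\]

\begin{lemma}\label{lem:a}
Let $0\le\Delta\le v\le1$, and write $a=a(v)$ and $p=p(v)$. Then $1\le a\le\min\{1+v,\,1.86\}$, $0<p\le1$, and
\begin{align}
 a(v-\Delta)&\le a-p\Delta,\label{eq:a-slope}\\
 a&\le1+a_0+p_0v+\tfrac15(v-\kappa)^2,\label{eq:a-upper}\\
 (1+v)a+pv-1-3v&\ge v\Bigl[\tfrac12\bigl(a-\tfrac32\bigr)_++\bigl(pv-\tfrac12\bigr)_+\Bigr].\label{eq:a-drift}
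\end{align}
\end{lemma}
\begin{proof}
On $[0,v]$ the derivative of $a(\cdot)$ lies between $p$ and $1$, and $a(1)=1.853\ldots$ This gives the first bounds and~\eqref{eq:a-slope}. Inequality~\eqref{eq:a-upper} holds because $A$ lies below its tangent at $\kappa$.

For $v\le\kappa$, both sides of~\eqref{eq:a-drift} are zero, the left one by~\eqref{eq:A}. Now let $v=\kappa+\tau$ with $0\le\tau<0.537$. The left side equals
\[
 \bigl(A(\kappa)+(2+\kappa)p_0-3\bigr)\tau+p_0\tau^2+\tfrac15(1+v)\tau^2
 \ \ge\ 0.219\tau+0.984\tau^2+\tfrac1{10}v\tau^2.
\]
We have $a-\frac32\le-0.1+0.74\tau+\frac15\tau^2$ and $pv-\frac12\le-0.157+0.74\tau$. The right side is thus at most
\[
 \tfrac1{10}v\tau^2+(0.464+\tau)\max\{0.37\tau,\ 1.11\tau-0.207\}.
\]
The two possible products are at most $0.172\tau+0.37\tau^2$ and $-0.096+0.309\tau+1.11\tau^2$. Both are at most $0.219\tau+0.984\tau^2$, the second because $0.09\tau+0.126\tau^2<0.085$.
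\end{proof}

Fix a client $j$ and write $d_i=d(i,j)$. Its residual assignment starts as $u_i=g_ix_{ij}$ and is multiplied by the same factors as $z_i$, so $u_i\le z_i$ at all times. In any state of the second round, put
\[
 v=\sum_iu_i\le1,\qquad V=\sum_iu_id_i,\qquad b=d(j,S),\qquad
 M(t)=\sum_{i:\,d_i\le t}u_i,
\]
and define the two potentials
\[
 \Phi=a(v)V+(1-v)b,\qquad \Psi=\int_0^b\frac{dt}{1+M(t)}.
\]
We show that their minimum does not increase in expectation. The first step bounds the radius of a single facility.

\begin{lemma}\label{lem:row}
Consider an iteration, a live facility $i$, and a random live facility $k$ with any distribution. Let $\mu=\E[d_k]$, $\bar q_i=\E[q_{ki}]$, and $G_i=\frac12\E[(1-q_{ki})(d_k-d_i)_+]$. Then
\[
 (1-\bar q_i)r_i-G_i\le(1-\bar q_i/2)(d_i+\mu)-\bar q_i^{\,3}d_i/4.
\]
\end{lemma}
\begin{proof}
Write $q=q_{ki}$, $\bar q=\bar q_i$, and $r=r_i$. By~\eqref{eq:taper} and the triangle inequality,
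\begin{equation}\label{eq:triangle}
 (1-q/2)\,r\le d_i+d_k\qquad\text{whenever }q<1.
\end{equation}
We also use the inequality $1-t\le(1-t/2-t^2/4)(1-t/2)$ for $t\in[0,1]$.

If $r\le2d_i$, then~\eqref{eq:triangle} holds for $q=1$ as well. Hence $(1-\bar q/2)r\le d_i+\mu$, and so $(1-\bar q)r\le(1-\bar q/2-\bar q^{\,2}/4)(d_i+\mu)$. This implies the claim.

Suppose $r>2d_i$. Then
\[
 (1-q)r\le(1-q)d_i+d_k
 \qquad\text{and}\qquad
 (1-q)r\le(1-q/2)(d_i+d_k)-q^2d_i/4.
\]
Both are trivial for $q=1$ and follow from~\eqref{eq:triangle} otherwise. Subtract $\frac12(1-q)(d_k-d_i)$ from the second inequality, and take expectations in both. Since $G_i\ge0$ and $\E[q^2]\ge\bar q^{\,2}$, the quantity $(1-\bar q)r-G_i$ is at most each of
\[
 (1-\bar q)d_i+\mu
 \qquad\text{and}\qquad
 \bigl(\tfrac32-\bar q-\tfrac14\bar q^{\,2}\bigr)d_i+\tfrac12\mu.
\]
The claimed bound is their average with weights $1-\bar q$ and $\bar q$.
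\end{proof}

\begin{lemma}\label{lem:drift}
Consider any state with $0\le u_i\le z_i\le1$, $v\le1$, and $\sum_hz_h\ge1$. Let $\Phi_h$ and $\Psi_h$ be the potentials after $h$ is drawn. Then
\[
 \sum_hz_h\bigl(\min\{\Phi_h,\Psi_h\}-\min\{\Phi,\Psi\}\bigr)\le0.
\]
\end{lemma}
\begin{proof}
All sums are over live facilities. Let $b_h=\min\{b,d_h\}$.

\emph{Case $\Psi\le\Phi$.} Fix $t<b$ and write $M=M(t)$. If $d_h\le t$, the integrand of $\Psi$ at $t$ disappears. These $h$ have total weight at least $M$, so they contribute at most $-M/(1+M)$. Any other $h$ lowers $M$ by $\sum_{i:\,d_i\le t}u_iq_{hi}$ and raises the integrand by at most this amount divided by $1+M$. By~\eqref{eq:q}, these $h$ contribute at most $M/(1+M)$. Integrating over $t$ gives $\sum_hz_h(\Psi_h-\Psi)\le0$.

\emph{Case $\Phi<\Psi$.} Here $v>0$. Define $\mu=V/v$, $\bar q_i$, and $G_i$ as in Lemma~\ref{lem:row}, for the distribution $u/v$. Write $a=a(v)$, $p=p(v)$, and $\ell_i=d_i+\mu$. We bound the new minimum by $\Psi_h$ with weight $u_h$, and by $\Phi_h$ with weight $z_h-u_h$.

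Since $b_h\le d_h$ and $1/(1+M)\le1-M/2$ on $[0,1]$, we have
$\Psi_h\le d_h-\frac12\sum_iu_i(1-q_{hi})(d_h-d_i)_+$. Therefore
\begin{equation}\label{eq:inside}
 \sum_hu_h(\Psi_h-\Phi)\le V-vaV-v(1-v)b-v\sum_iu_iG_i.
\end{equation}

Drawing $h$ lowers $v$ by $\Delta_h=\sum_iu_iq_{hi}$ and lowers $V$ by $U_h=\sum_iu_iq_{hi}d_i$. From $2q_{hi}q_{hk}\le q_{hi}^2+q_{hk}^2$ we get $\Delta_hU_h\le\frac v2\sum_iu_iq_{hi}^2\ell_i$. Then~\eqref{eq:a-slope} and $p\le1$ give
\[
 \Phi_h-\Phi\le\Delta_hb_h-aU_h-p\Delta_hV+\Delta_hU_h
 \le\sum_iu_iq_{hi}\bigl(b_h-ad_i-pV+\tfrac12vq_{hi}\ell_i\bigr).
\]
For fixed $i$, the weights $(z_h-u_h)q_{hi}$ sum to $1-v\bar q_i=(1-v)+v(1-\bar q_i)$. Let $\vartheta_i\in[0,1]$ be the average of $q_{hi}$ under these weights, or $0$ if they all vanish. The average of $b_h$ is at most $b$. By~\eqref{eq:taper} it is also at most $d_i+(1-\vartheta_i/2)r_i$. We apply the first bound to weight $1-v$ and the second to weight $v(1-\bar q_i)$:
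\begin{multline}\label{eq:outside}
 \sum_h(z_h-u_h)(\Phi_h-\Phi)\le\sum_iu_i\Bigl[(1-v)b
 +v(1-\bar q_i)\bigl(d_i+(1-\vartheta_i/2)r_i\bigr)\\
 +(1-v\bar q_i)\bigl(\tfrac12v\vartheta_i\ell_i-ad_i-pV\bigr)\Bigr].
\end{multline}

Add~\eqref{eq:inside} and~\eqref{eq:outside}. The terms in $b$ cancel. Using $\sum_iu_i\ell_i=2V$, the sum of the right sides is
\begin{equation}\label{eq:total}
 \bigl(1+3v-(1+v)a-pv\bigr)V+v\sum_iu_iH_i,
\end{equation}
where $c_i=(a-1)d_i+pv\mu$ and
\[
 H_i=(1-\vartheta_i/2)(1-\bar q_i)r_i-G_i+\bar q_ic_i+\tfrac12\vartheta_i(1-v\bar q_i)\ell_i-\ell_i.
\]
Lemma~\ref{lem:a} gives $c_i\le v\ell_i$. Together with $G_i\ge0$ and Lemma~\ref{lem:row}, this yields
\begin{align*}
 \frac{H_i}{1-\vartheta_i/2}&\le(1-\bar q_i)r_i-G_i+\bar q_ic_i-\ell_i\\
 &\le\Bigl(\bar q_i\bigl(a-\tfrac32\bigr)-\tfrac14\bar q_i^{\,3}\Bigr)d_i+\bar q_i\bigl(pv-\tfrac12\bigr)\mu.
\end{align*}
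We have $a-\frac32<\frac{27}{64}$, and $\frac{27}{64}(t-\frac12)\le\frac14t^3$ for all $t\ge0$. The coefficient of $d_i$ is therefore at most $\frac12(a-\frac32)_+$. It follows that
\[
 \sum_iu_iH_i\le\Bigl[\tfrac12\bigl(a-\tfrac32\bigr)_++\bigl(pv-\tfrac12\bigr)_+\Bigr]V,
\]
and~\eqref{eq:total} is nonpositive by~\eqref{eq:a-drift}.
\end{proof}

\begin{lemma}\label{lem:second}
From any state of the second round, the expected final value of $d(j,S)$ is at most $\min\{\Phi,\Psi\}\le\min\{\Phi,b\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:drift} it suffices to consider a state with $\sum_hz_h<1$. The last step opens a facility within distance $t$ of $j$ with probability at least $M(t)$. The expected distance is thus at most $\int_0^b(1-M(t))\,dt$. This is at most $\Psi$, and it is also at most $V+(1-v)b\le\Phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounding}}

It remains to average the bound of Lemma~\ref{lem:second} over the first round. Keep the client $j$ fixed, and write
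\[
 x_i=x_{ij},\qquad X=d(j,S_1),\qquad L_i=d_i+C_j,\qquad
 T(t)=\sum_{i:\,d_i>t}x_i\quad(t\in\mathbb R).
\]
Then $\int_0^\infty T(t)\,dt=C_j$ and $\sum_ix_iL_i=2C_j$. We measure the spread of the client's distances by
\[
 \Gamma=\int_0^\infty T(t)\bigl(1-T(t)\bigr)\,dt=\sum_{i,k}x_ix_k(d_i-d_k)_+
 \ \ge\ \sum_ix_i(d_i-C_j)_+.
\]

We first bound the potential by a sum with one term for each facility. This removes the need to understand how the $g_i$ are correlated. Define
\begin{align*}
 \psi(g)&=\tfrac12(a_0g+p_0g^2)+\tfrac15(g-\kappa)^2,\\
 Y&=C_j+\tfrac12a_0\Gamma+\sum_ix_i\bigl[\psi(g_i)L_i+\lambda_i(1-g_i)(\sigma+g_i)\bigr].
\end{align*}

\begin{lemma}\label{lem:Y}
At the start of the second round, $\Phi\le Y$.
\end{lemma}
\begin{proof}
Here $v=\sum_ix_ig_i$, $V=\sum_ix_ig_id_i\le C_j$, and $b=X$. By~\eqref{eq:a-upper},
\[
 \Phi\le V+(1-v)X+a_0V+p_0vV+\tfrac15(v-\kappa)^2C_j.
\]
Since $X\le d_i+\delta_i$ for every $i$, we have $V+(1-v)X\le C_j+\sum_ix_i(1-g_i)\delta_i$, and~\eqref{eq:g} applies to this sum. For the other three terms, use
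\[
 V\le\tfrac12\sum_ix_ig_iL_i+\tfrac12\Gamma,\qquad
 vV\le\tfrac12\sum_ix_ig_i^2L_i,\qquad
 (v-\kappa)^2C_j\le\sum_ix_i(g_i-\kappa)^2L_i.
\]
These follow, in turn, from $2d_i=L_i+(d_i-C_j)$, from $2g_ig_k\le g_i^2+g_k^2$, and from convexity.
\end{proof}

The next lemma is where the value of $\sigma$ matters. For $g\in[0,1]$ let
\[
 \omega(g)=e^{-\kappa}-\psi(g),\qquad w(g)=\frac{e\kappa-g}{e-1}.
\]
Then $w(g)>0$ and $\sigma+w(g)<1.62$. The coefficient of $g^2$ in $\psi$ is $c=\frac12p_0+\frac15<0.57$.

\begin{lemma}\label{lem:scalar}
For all $g\in[0,1]$,
\[
 0\le\frac{(1-g)(\sigma+g)}{\sigma+w(g)}\le\min\{\omega(g),\ 1.4\,w(g)\}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:A}, $\psi(\kappa)=e^{-\kappa}-1+\kappa$ and $\psi'(\kappa)=1-e^{-\kappa}$. Put $\tau=g-\kappa$ and $K=\sigma+\kappa$. Then
\[
 \omega(g)=1-\kappa-(1-e^{-\kappa})\tau-c\tau^2,\qquad
 \sigma+w(g)=K-\frac{\tau}{e-1},
\]
and $(1-g)(\sigma+g)=(1-\kappa-\tau)(K+\tau)$. Expanding,
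\begin{multline*}
 \omega(g)\bigl(\sigma+w(g)\bigr)-(1-g)(\sigma+g)\\
 =\Bigl[e^{-\kappa}K-\frac{e(1-\kappa)}{e-1}\Bigr]\tau
 +\Bigl[1+\frac{1-e^{-\kappa}}{e-1}-c\bigl(\sigma+w(g)\bigr)\Bigr]\tau^2.
\end{multline*}
The first bracket is zero by~\eqref{eq:constants} and $e^{-\kappa}=e\kappa/2$. The second is positive because $0.57\cdot1.62<1$. This proves the bound $\omega(g)$.

For the other bound, use $w(g)\ge0.732-0.582g$ and $0.886<\sigma<0.887$. They give
\[
 1.4\,w(g)\bigl(\sigma+w(g)\bigr)-(1-g)(\sigma+g)\ge0.771-2.028g+1.474g^2,
\]
and this quadratic has negative discriminant.
\end{proof}

Let $\cB$ be the event of probability exactly $1/e$ on which $X$ is largest, with ties broken by an independent uniform random number. This event is used only in the analysis. We will charge the client $Y$ on $\cB$ and $X$ on the complement $\bar\cB$. Lemma~\ref{lem:first} gives $\Pr(X>t)\le e^{T(t)-1}$. Since $e^T-1\le T+(e-2)T^2$ on $[0,1]$, for every real $t$ we have
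\begin{equation}\label{eq:tail}
 \Pr(X>t,\ \bar\cB)=\Bigl(\Pr(X>t)-\frac1e\Bigr)_+
 \le\frac{e-1}{e}\,T(t)-\frac{e-2}{e}\,T(t)\bigl(1-T(t)\bigr).
\end{equation}

\begin{lemma}\label{lem:key}
For every facility $i$,
\[
 \E\bigl[\psi(g_i)L_i+\lambda_i(1-g_i)(\sigma+g_i)\mid\cB\bigr]\le e^{-\kappa}L_i+\tfrac23\Gamma.
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_i$, $L=L_i$, and $Q(g)=\lambda(1-g)(\sigma+g)-\omega(g)L$. We must show that $\E[Q(g_i)\mid\cB]\le\frac23\Gamma$. If $L\ge1.62\lambda$, then $Q\le0$ on $[0,1]$ by Lemma~\ref{lem:scalar}, and we are done.

Suppose $L<1.62\lambda$. Then $\lambda>0$, so $\E[g_i]=\kappa$. Also $cL<\lambda$, so $Q$ is concave. It suffices to bound $Q(\bar g)$, where $\bar g=\E[g_i\mid\cB]$. Put $w=w(\bar g)$. Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:Q}
 Q(\bar g)\le\frac{(1-\bar g)(\sigma+\bar g)}{\sigma+w}\bigl(\lambda(\sigma+w)-L\bigr)
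 \le1.4\,w\,\bigl(\lambda(\sigma+w)-L\bigr)_+.
\end{equation}

Let $\hat T(t)=T(\lambda t-d_i)$. This function is nonincreasing and equals $1$ for $t<d_i/\lambda$. Thus
\[
 \int_0^\infty\hat T=\frac L\lambda,\qquad\int_0^\infty\hat T(1-\hat T)=\frac\Gamma\lambda.
\]
Since $\delta_i\le d_i+X$, the definition of $g_i$ and~\eqref{eq:tail} give
\[
 \kappa=\frac{\bar g}{e}+\int_\sigma^{\sigma+1}\Pr(\delta_i>\lambda t,\ \bar\cB)\,dt
 \le\frac{\bar g}{e}+\frac{e-1}{e}\int_\sigma^{\sigma+1}\hat T.
\]
In other words, $\int_\sigma^{\sigma+1}\hat T\ge w$. Setting $J=\int_0^\sigma(1-\hat T)$, we obtain
\[
 \sigma+w-L/\lambda\le J.
\]
By monotonicity, $\hat T\ge w$ on $[0,\sigma]$ and $1-\hat T\ge J/\sigma$ on $[\sigma,\sigma+1]$. Hence
\[
 \frac\Gamma\lambda\ge\int_0^\sigma\hat T(1-\hat T)+\int_\sigma^{\sigma+1}\hat T(1-\hat T)
 \ge wJ+\frac{wJ}{\sigma}\ge2.1\,wJ.
\]
With~\eqref{eq:Q}, this gives $Q(\bar g)\le1.4\,\lambda wJ\le\frac23\Gamma$.
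\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
The opening probabilities and the radii are covered by Lemma~\ref{lem:opening}. By Lemmas~\ref{lem:second} and~\ref{lem:Y}, $\E[d(j,S)]\le\E[\min\{X,Y\}]$. Integrating~\eqref{eq:tail} over $t\ge0$ and summing Lemma~\ref{lem:key} with weights $x_i$, we get
\[
 \E[X\one_{\bar\cB}]\le\frac{e-1}{e}C_j-\frac{e-2}{e}\Gamma,
 \qquad
 \E[Y\one_{\cB}]\le\frac1e\Bigl[(1+2e^{-\kappa})C_j+\Bigl(\frac23+\frac{a_0}2\Bigr)\Gamma\Bigr].
\]
The coefficients of $C_j$ add up to $1+2e^{-1-\kappa}=\alpha$. Also $e-2-\frac23-\frac12a_0>0.02$. Therefore
\begin{equation}\label{eq:final}
 \E[d(j,S)]\le\E[X\one_{\bar\cB}+Y\one_{\cB}]\le\alpha C_j-\frac{\Gamma}{200}.\qedhere
\end{equation}
\end{proof}

\section{Conclusion}

Once client radii may be stretched by a factor of three, they do not change the approximation threshold of metric facility location. The cost analysis uses only the opening probabilities and the miss probabilities in Lemma~\ref{lem:first}. Any rounding with those two properties can therefore be extended, by opening more facilities, to one of expected cost at most $\alpha$ times the fractional cost. This may help with other side constraints that are preserved when facilities are added. We have not addressed the variants with outliers, penalties, or capacities raised in~\cite{DKM26}.

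\appendix
\section{Derandomization}\label{sec:derand}

We fix the random choices by conditional expectations. As in~\cite{HMM26}, a small strict gain in the analysis pays for computing with finite precision. Write $X_j$, $Y_j$, and $\Gamma_j$ for the quantities $X$, $Y$, and $\Gamma$ of client $j$. Put $\eta_j=\Gamma_j/200$ if $\Gamma_j>0$, and $\eta_j=C_j/(440m)$ otherwise.

\begin{lemma}\label{lem:strict}
For each client $j$ there is a set $\mathcal T_j$ of distances with the following property. Let $Z_j=X_j$ if $X_j\in\mathcal T_j$, and $Z_j=Y_j$ otherwise. Then $\E[Z_j]\le\alpha C_j-\eta_j$.
\end{lemma}
\begin{proof}
Drop the index $j$ from $X$, $Y$, $Z$, $\Gamma$, and $\mathcal T$. Put $t$ in $\mathcal T$ when $\E[(Y-X)\one_{\{X=t\}}]\ge0$. This choice is at least as good as any rule that picks $X$ or $Y$ using only $X$ and independent randomness. If $\Gamma>0$, the claim now follows from~\eqref{eq:final}.

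If $\Gamma=0$, all of $F_j$ lies at distance $C_j$ from $j$. The first round makes at most $2m$ independent choices, so the AM--GM inequality gives
\[
 \Pr(X>C_j)\le\Bigl(1-\frac1{2m}\Bigr)^{2m}\le\frac1e-\frac1{22m}.
\]
Thus $\cB\cap\{X\le C_j\}$ has probability at least $1/(22m)$. For $g\in[0,1]$ we have $\psi(g)\ge\frac13g^2+\frac15(g-\kappa)^2\ge\frac18\kappa^2>\frac1{40}$, so $Y\ge(1+\frac1{20})C_j$. Picking $X$ instead of $Y$ on this event improves~\eqref{eq:final} by at least $C_j/(440m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a rational optimal solution $(x,y)$ of~\eqref{eq:lp}. If every $C_j$ is zero, take a cheapest positive-probability outcome of each choice in the first round. The opening cost is at most $\sum_if_iy_i$, and the connection cost is zero by Lemma~\ref{lem:first}.

Otherwise $\eta=\sum_j\eta_j$ is a positive rational of polynomial encoding length. We work to a precision $\xi$, a negative power of two fixed at the end. The constants and the function $a$ can be evaluated to this precision in time polynomial in $\log(1/\xi)$.

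\emph{The numbers $\lambda_i$.} The probability that $S_1$ avoids a given set is a product over the independent choices. This gives the distribution of $\delta_i$ explicitly. By bisection on $1/\lambda_i$, we either find a rational $\lambda_i>0$ with $\kappa\le\E[g_i]\le\kappa+\xi$, or find that $\Pr(\delta_i>0)\le\kappa+\xi$ and put $\lambda_i=0$. The proof of Lemma~\ref{lem:key} needs only $\E[g_i]\ge\kappa$ when $\lambda_i>0$, so Lemma~\ref{lem:strict} remains valid.

\emph{The first round.} Let $W_1$ be the opening cost of the selected facilities, counted with multiplicity, and let
\[
 W=W_1+\sum_if_iy_ig_i+\sum_jZ_j.
\]
Then $\E[W]\le\alpha\LP-\eta+\xi\sum_if_i$. The variable $Z_j$ is a sum of terms that each depend only on one pair $(X_j,\delta_i)$. The event $\{X_j>t,\ \delta_i>t'\}$ says that $S_1$ avoids a union of two balls. Its probability is again a product, also after some of the choices have been fixed. We can therefore compute the sets $\mathcal T_j$ and the conditional expectations of $W$, with each comparison accurate to within $2\xi$. Fix the choices one at a time, each time taking a positive-probability outcome that minimizes the computed conditional expectation. The result satisfies $W\le\E[W]+O(nm\xi)$, and $d(j,S_1)\le3R_j$ for all $j$ by Lemma~\ref{lem:first}.

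\emph{The second round.} Represent the state by multipliers $\theta_i\in[0,1]$, with $z_i=\theta_iy_i$ and $u_i=\theta_ix_{ij}$ for client $j$. Initially $\theta_i=g_i$. Consider
\[
 \Upsilon=\sum_{i\in S}f_i+\sum_if_iz_i+\sum_j\min\{\Phi_j,\Psi_j\},
\]
where $\Phi_j$ and $\Psi_j$ are the potentials of client $j$. Initially $\Upsilon\le W$, because $\Psi_j\le X_j$ and $\Phi_j\le Y_j$. By Lemma~\ref{lem:drift} and the proof of Lemma~\ref{lem:opening}, an iteration does not increase $\Upsilon$ in expectation. In each iteration we take the facility $h$ that minimizes the computed new value of $\Upsilon$. In the last step we take the cheapest outcome. By the proof of Lemma~\ref{lem:second}, its cost is at most $\Upsilon$.

At the start and after every iteration, we round each $\theta_i$ down to a multiple of $\xi$, losing at most $2\xi$. The state then has polynomial encoding length. Equation~\eqref{eq:q} is piecewise linear in $1/r_i$ and can be solved exactly. If $D$ is the diameter of the metric, then $\Upsilon$ is Lipschitz in $\theta$, in the maximum norm, with constant $\Lambda=\sum_if_i+4nD$. There are at most $m$ iterations, so the second round loses $O(m(\Lambda+1)\xi)$ in total.

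Altogether, $\cost(S)\le\alpha\LP-\eta+O\bigl(m(n+\Lambda)\xi\bigr)$. A value of $\xi$ with polynomially many bits makes the last term smaller than $\eta$. Then $\cost(S)\le\alpha\LP\le\alpha\OPT$. Since $S\supseteq S_1$, every client is served within $3R_j$.
\end{proof}

\end{document}
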